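# The Impact of Depth, Width and Sample Size on Collective Gradient Confusion and Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many epochs optimally tuned SGD needs to fit $N$ random labels with a ReLU network of depth $L$ and width $m$, linearized at a standard Gaussian initialization. At infinite width, the answer does not grow with depth. At finite width it does, even when $m\gg L^2$ and no gradient vanishes or explodes. On generic inputs, the number of epochs is of order $1$ for $N\lesssim m/L$, of order $\sqrt{NL/m}$ for $m/L\lesssim N\lesssim m$, and of order $L$ for $m\lesssim N\lesssim m^2$. The ranges and the first two rates hold up to logarithmic factors, and the third rate holds up to constants. The lower bounds apply to all unit-norm inputs, all constant learning rates and all batch sizes. Their cause is a *collective* form of gradient confusion, in which gradients that are pairwise well separated crowd into a small subspace. In a standard model of residual networks, skip connections and normalization together reduce the third rate to $\log L$, while neither helps alone.

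## 1 Introduction

Plain neural networks train more slowly as they get deeper (He et al., 2016). Sankararaman et al. (2020) attributed this to *gradient confusion*, the negative correlation between the gradients of different examples. In their experiments, depth raises confusion and slows stochastic gradient descent (SGD), and width does the opposite. Skip connections and normalization remove the slowdown only when used together. Their theorems are upper bounds on confusion and on the loss, so they leave open whether a deeper network must train more slowly, and by how much.

Later theory suggests that depth costs nothing once the width $m$ is well above the depth $L$. Gaussian-initialized linear networks need exponential time when $m$ is polynomially smaller than $L$ (Shamir, 2019; Hu et al., 2020). They train at a depth-independent rate when $m$ is nearly linear in $L$ (Du & Hu, 2019). In ReLU networks, finite-width corrections to gradient inner products are governed by $L/m$ (Hanin & Nica, 2020; Buchanan et al., 2021). At infinite width, depth even improves conditioning (Liu et al., 2025).

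We show that this picture misses the role of the sample size $N$. Depth is free only when the width reaches about $NL$. When the examples outnumber the neurons in a layer and the weights in a layer outnumber the examples, depth slows SGD by a factor of order $L$.

**Our contributions.** All results concern the finite-width network linearized at initialization, which is the lazy limit of training (section 2). Proofs are in the appendix.

- We define *collective gradient confusion* and show that it bounds the training time of SGD from both sides (sections 2 and 3).
- We find the training time of deep ReLU networks as a joint function of depth, width and sample size (section 4). To our knowledge, these are the first matching bounds showing that depth slows SGD, and width speeds it up, in ReLU networks much wider than they are deep.
- We prove the lower bounds for arbitrary inputs and the upper bounds for incoherent inputs (section 5).
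- We extend the analysis to residual networks, where the training time is proportional to the total weight of the residual branches (section 6).

## 2 Collective gradient confusion

**Notations.** We write $[N]=\{1,\dots,N\}$. The symbols $\circ$, $\|\cdot\|_F$ and $\|\cdot\|_*$ denote the entrywise product, the Frobenius norm and the nuclear norm. We fix an accuracy $\epsilon\in(0,1/2]$. The constants $c,C>0$, and those hidden in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $\epsilon$.

**Preliminaries.** Consider a model $g_W$ with initial weights $W^0$, inputs $x_1,\dots,x_N$, and independent uniform labels $y_i\in\{\pm1\}$. Following Chizat et al. (2019), we use the losses

$$f_i(W)=\tfrac12\big(\gamma\,[g_W(x_i)-g_{W^0}(x_i)]-y_i\big)^2 .$$

Each SGD step averages the gradients of $B$ independent uniform examples and uses learning rate $\alpha/\gamma^2$.

Let $\phi_i=\nabla_W g_{W^0}(x_i)$. Let $K_{ij}=\langle\phi_i,\phi_j\rangle$ be the empirical tangent kernel (Jacot et al., 2018), with eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. As $\gamma\to\infty$, the residuals converge at each fixed step to the solution of

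$$r_{t+1}=r_t-\frac{\alpha}{B}\sum_{i\in\text{batch}}r_t(i)\,Ke_i,\qquad r_0=-y. \tag{1}$$

Indeed, the weights move by $O(1/\gamma)$, and a ReLU network is a polynomial in $W$ near any point where no preactivation vanishes. We study (1) throughout.

The **training time** $\mathcal E$ is the smallest number of epochs $tB/N$ for which $\mathbb E\|r_t\|^2\le\epsilon N$, minimized over $\alpha$ and $B$. The expectation is over labels and batches.

**Definition 2.1.** For $q\in(0,1)$, the *collective gradient confusion* at level $q$ is

$$\eta_q=\frac{\frac1N\sum_i\|\phi_i\|^2}{\lambda_{\lceil qN\rceil}}.$$

Orthogonal gradients of equal length have $\eta_q=1$. The confusion is large when nearly all of the squared length of the gradients lies in a subspace of dimension $qN/2$.

**A simplified setting.** Let $\phi_i=\frac12e+\frac{\sqrt3}{2}w_i$, where $e$ is a unit vector and the $w_i$ are random unit vectors in a $k$-dimensional space orthogonal to $e$. Whenever $k\gg\log N$, all pairwise cosines are close to $1/4$, their value in a very deep, infinitely wide ReLU network. Yet $\eta_{1/4}$ is bounded if $k\gg N$ and infinite if $k\ll N$. Nearly identical pairwise confusion is thus compatible with very different collective confusion.

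## 3 Collective confusion determines the speed of SGD

**Theorem 3.1.** *The iteration (1) has the following properties.*

1. *For every $\alpha$ and $B$, if $\mathbb E\|r_t\|^2\le N/2$, then*
$$t\ge\frac{\lambda_1}{12\,\lambda_{\lceil N/4\rceil}}-\frac{\sqrt N}{2}.$$
2. *Let $M=\max_iK_{ii}$. Batch size one with $\alpha=\epsilon/(4M)$ gives $\mathcal E\lesssim M/\lambda_{\lceil(1-\epsilon/4)N\rceil}$.*

In the networks below, the gradients have comparable lengths and share a common direction, so that $\lambda_1\asymp\operatorname{tr}K$. The theorem then says

$$\eta_{1/4}\lesssim\mathcal E\lesssim\eta_{1-\epsilon/4}.$$

Part 1 counts steps, so larger batches cannot evade the lower bound.

## 4 Effect of depth and width at Gaussian initializations

**Setting.** The inputs are unit vectors in $\mathbb R^d$, and $\sigma$ is the ReLU. The network has $L$ hidden layers of width $m$:

$$h_0=x,\qquad h_l=\sigma(W_lh_{l-1})\quad(l\in[L]),\qquad g_W(x)=W_{L+1}h_L .$$

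All weights are trained, and they are initialized independently from $\mathcal N(0,2/m)$. For $d=m$ this is the scheme of He et al. (2015). We write $\Lambda=\log(Nm)$. "With high probability" means with probability at least $1-1/(Nm)$.

**Assumption 1 (Wide network).** $L,N\ge C_0$ and $m\ge C_0L^2\Lambda$, where $C_0$ is a sufficiently large constant.

Under this assumption, every layer has gradient norm close to one on every example (lemmas A.1 and A.4).

**Main result.**

**Theorem 4.1.** *Let assumption 1 hold, and let the inputs be independent and uniform on the unit sphere of $\mathbb R^m$. The following hold with high probability.*

1. *If $N\le m/\Lambda^7$, then*
$$1+\frac{\sqrt{NL/m}}{\log^{3/2}L}\ \lesssim\ \mathcal E\ \lesssim\ \Lambda^{12}\big(1+\sqrt{NL/m}\big).$$
2. *If $Cm\min\{L,\sqrt\Lambda\log L\}\le N\le cm^2/\Lambda^2$, then $\mathcal E\asymp L$.*

We have not optimized the logarithms in part 1, which identifies the exponent when $L$ is a power of $m$. Ignoring logarithms, the theorem gives three regimes.

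| Width | Epochs |
|---|---|
| $m\ge NL$ | $1$ |
| $N\le m\le NL$ | $\sqrt{NL/m}$ |
| $\sqrt N\le m\le N$ | $L$ |

The last two rows do not join smoothly. The training time rises from about $\sqrt L$ to $L$ while $N/m$ changes by only a polylogarithmic factor.

## 5 More general results on the effect of depth

The lower bounds need no assumption on the inputs beyond their norm.

**Theorem 5.1.** *Let assumption 1 hold and fix any unit inputs in any dimension. With high probability, for all $\alpha$ and $B$, the inequality $\mathbb E\|r_t\|^2\le N/2$ implies the following.*

1. *$t\gtrsim N$.*
2. *$t\gtrsim N\sqrt{NL/m}\,/\log^{3/2}L$, if $N\le mL$.*
3. *$t\gtrsim NL$, if $N\ge Cm\min\{L,\sqrt\Lambda\log L\}$.*

Two mechanisms are responsible. First, all inputs are within angle $O(1/l)$ of each other at layer $l$, so only about $m/l$ neurons of that layer switch on or off across the dataset. The backpropagated vectors depend on the example only through these neurons. Each gradient has squared length about $L$, and all but $O(1)$ of it lies in one subspace of dimension about $m\log L$. This gives part 3.

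Second, a product of $R$ layer Jacobians has only about $m/R$ non-negligible singular values. The parts of the gradients that have travelled more than $R$ layers therefore span about $mL/R^2$ dimensions, and what remains has squared length about $R$. Setting $mL/R^2\approx N$ gives part 2.

The next theorem shows that these two mechanisms account for the whole slowdown.

**Theorem 5.2.** *Let assumption 1 hold. Suppose $|\langle x_i,x_j\rangle|\le\mu$ for $i\ne j$, where $0<\mu\le1/2$. Put $\zeta=\lceil\log(2N)/\log(1/\mu)\rceil$. The following hold with high probability.*

1. *If $\zeta\Lambda(1+N\mu^2)\le cm$, then $\mathcal E\lesssim\sqrt\zeta\,L$. If only $W_1$ is trained, the same condition gives $\mathcal E\lesssim\sqrt\zeta$.*
2. *If $N\le m/\Lambda^7$, then $\mathcal E\lesssim\Lambda^{12}(1+\sqrt{NL/m})$.*

In the range of theorem 4.1(2), freezing every layer except the first therefore makes SGD faster by a factor of order $L$. The upper layers force the learning rate down to $O(1/L)$, but their gradients span too few directions to fit the labels.

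## 6 Skip connections with normalization make the training time logarithmic in depth

Take $d=m$, and branch weights $\nu_l\in(0,1]$ with $\nu_1\ge1/2$. Consider the network

$$h_l=\sqrt{1-\nu_l}\,h_{l-1}+\sqrt{\nu_l/2}\;V_l\,\sigma(W_lh_{l-1}),\qquad g(x)=W_{L+1}h_L/\sqrt2, \tag{2}$$

with $h_0=x$ and independent $\mathcal N(0,2/m)$ weights. Its *effective depth* is $L_{\rm eff}=\sum_l\nu_l$.

**Theorem 6.1.** *Let $L_{\rm eff}\ge C_0$, $m\ge C_0L^3\Lambda$ and $CmL\le N\le cm^2/\Lambda^2$. For independent uniform inputs on the unit sphere, the network (2) has $\mathcal E\asymp L_{\rm eff}$ with high probability.*

We model normalization by dividing the input of each branch by its typical norm at initialization, as in De & Smith (2020) and Brock et al. (2021). With skip connections, this gives the recursion
$$z_l=z_{l-1}+V_l\sigma(W_lz_{l-1}/\sqrt l)/\sqrt2,$$
which is (2) for $h_l=z_l/\sqrt{l+1}$. With skip connections alone, take $h_l=2^{-l/2}z_l$. Without skip connections, the typical norm is already one. Constant factors in the output are absorbed by the learning rate.

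| Architecture | $\nu_l$ | Epochs |
|---|---|---|
| Neither, or normalization alone | $1$ | $\Theta(L)$ |
| Skip connections alone | $1/2$ | $\Theta(L)$ |
| Both | $1/(l+1)$ | $\Theta(\log L)$ |

This agrees with the qualitative pattern that Sankararaman et al. (2020) observed with batch normalization.

## 7 Related work

**Connections to infinite-width conditioning:** Xiao et al. (2020) and Liu et al. (2025) study the deep ReLU kernel at infinite width. Its cosines tend to $1/4$ and its condition number tends to a limit of order $N$, which corresponds to our first regime. Agarwal et al. (2021) prove that depth improves conditioning for normalized activations. Individual kernel entries concentrate at width nearly linear in $L$ (Buchanan et al., 2021). Our results show that the bulk of the spectrum needs width about $NL$.

**Connections to the collapse of representations:** Balduzzi et al. (2017) and Luther & Seung (2019) observed that most deep ReLU neurons are always on or always off across the data. That observation is the starting point of theorem 5.1(3). Martens et al. (2021) argued from per-layer kernels that optimization in such networks takes place mainly in the early layers. These works do not derive training times in terms of $N$, $m$ and $L$.

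**Other work on finite-width kernels:** Fan & Wang (2020), Nguyen et al. (2021), Bombari et al. (2022) and Montanari & Zhong (2022) study spectra or smallest eigenvalues at fixed depth. Allen-Zhu et al. (2019) prove upper bounds on training time that are polynomial in depth, at widths far above $NL$.

**Origins of the tools:** We use Gaussian conditioning (Bolthausen, 2014; Yang, 2020), the volume method for random matrix products (Newman, 1986), the sign symmetry of ReLU gates (Hanin & Nica, 2020), and entrywise powers of Gram matrices (Oymak & Soltanolkotabi, 2020). Theorem 3.1 uses standard least-squares arguments.

## 8 Discussion

A small depth-to-width ratio does not make a deep ReLU network as easy to train as a shallow one. The cost of depth is set by the number of examples relative to the width, and collective gradient confusion measures it.

Our results are limited to the linearized dynamics, the square loss, random labels and SGD without momentum. We do not prove that the slowdown persists when features move. Section 6 treats the rescaling effect of normalization, and leaves out mean subtraction and batch statistics. The shape of the transition near $N\approx m$ remains open, as does the range of widths between $L$ and $L^2$.

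# Appendix

- Appendix A.1 proves theorem 3.1.
- Appendix A.2 analyzes the forward and backward passes.
- Appendices A.3 and A.4 prove theorems 5.1 and 5.2.
- Appendix A.5 proves theorems 4.1 and 6.1.
- Appendix B lists the standard facts (F1)–(F4) that we use.

## A Missing proofs

### A.1 Proof of theorem 3.1

Let $A=I-\alpha K/N$.

**Part 1.** We have $\mathbb E[r_t\mid y]=-A^ty$. By Jensen's inequality,

$$N/2\ge\mathbb E\|r_t\|^2\ge\sum_k(1-\alpha\lambda_k/N)^{2t}.$$

In particular $t\ge1$. Put $a=\alpha\lambda_1/N$ and $\kappa=\lambda_1/\lambda_{\lceil N/4\rceil}$. The first term of the sum gives
$$a\le1+N^{1/(2t)}\le2+\sqrt N/t.$$
By Bernoulli's inequality, at least $3N/4$ terms are at least $1-2ta/\kappa$. Hence $ta\ge\kappa/6$, and so $2t+\sqrt N\ge\kappa/6$.

**Part 2.** Here $0\preceq A\preceq I$. Write $r_{t+1}=Ar_t+\xi_t$, where the $\xi_t$ are martingale differences. For any fixed $w$,

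$$\mathbb E\langle w,\xi_s\rangle^2\le\frac{\alpha^2}{N}\sum_i\mathbb E[r_s(i)^2]\,(Kw)_i^2 .$$

Suppose $\mathbb E\,r_s(i)^2\le2$ for all $i$ and all $s<t$. Then

$$\mathbb E\,r_t(j)^2\le(A^{2t})_{jj}+\frac{2\alpha^2}{N}\sum_{k\ge0}(K^2A^{2k})_{jj}\le(A^{2t})_{jj}+2\alpha K_{jj}\le(A^{2t})_{jj}+\frac\epsilon2 .$$

The middle step sums a geometric series in each eigenspace. The right side is at most $2$, so by induction the bound holds for all $t$.

Let $\lambda=\lambda_{\lceil(1-\epsilon/4)N\rceil}$. Averaging over $j$ gives
$$\mathbb E\|r_t\|^2/N\le3\epsilon/4+e^{-2t\alpha\lambda/N}.$$
This is at most $\epsilon$ once $t\ge\frac{2NM}{\epsilon\lambda}\log\frac4\epsilon$. ∎

### A.2 The forward and backward passes

Put $\omega=\sqrt{\Lambda/m}$, so that $L\omega\le C_0^{-1/2}$. The constant $C_0$ is chosen last. Each elementary estimate below fails with probability at most $(Nm)^{-20}$, and we use fewer than $(Nm)^{10}$ of them. We work on the event that all of them hold.

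A superscript indexes the example, and $x_1$ serves as a reference. Let $\theta_l^{ij}$ be the angle between $h_l^i$ and $h_l^j$. Define

$$D_l^i=\operatorname{diag}\big(\mathbf 1\{W_lh_{l-1}^i>0\}\big),\qquad F_l^i=D_l^i-D_l^1,$$

$$Q_l(i,j)=1-\theta_{l-1}^{ij}/\pi,\qquad\tau(A)=\tfrac2m\operatorname{tr}A .$$

A neuron is *switching* if its gate is not the same on all $N$ inputs.

**Lemma A.1 (Forward pass).** *For all $i,j,l$:*

1. *$\|h_l^i\|=1+O(L\omega)$ and $\theta_l^{ij}\asymp\theta_0^{ij}/(1+l\theta_0^{ij})$.*
2. *$\|h_l^i-h_l^1\|\lesssim1/(l+1)+\omega\log L$.*
3. *$\tau(D_l^iD_l^j)=Q_l(i,j)+O(\omega)$ and $\|F_l^i\|_F^2\lesssim m/l$.*
4. *The number $S$ of switching neurons is $O(m\sqrt\Lambda\log L)$.*

*Proof.* Condition on the earlier layers. Let $u,u'$ be two normalized inputs to the current layer, with angle $\theta$ and distance $\Delta\asymp\theta$. We may assume $\Delta>0$. Put $v=\sigma(Wu)$ and $v'=\sigma(Wu')$. Each of

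$$\|v\|^2,\qquad\|v-v'\|^2/\Delta^2,\qquad(\|v\|^2-\|v'\|^2)/\Delta \tag{3}$$

is an average of $m$ independent variables of sub-exponential norm $O(1)$. By the arc-cosine formula (Cho & Saul, 2009), their means are $1$, $1-\chi$ and $0$, where

$$\chi=\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}=\frac{\int_0^\theta s\sin s\,ds}{\pi\int_0^\theta\sin s\,ds}.$$

This function is increasing in $\theta$, is at most $1/2$, and satisfies $\chi\asymp\theta$. By (F1), the quantities in (3) are within $O(\omega)$ of their means.

The distance $\Delta_+$ between the normalized outputs therefore satisfies

$$\Delta_+^2=\frac{\|v-v'\|^2-(\|v\|-\|v'\|)^2}{\|v\|\|v'\|}=\Delta^2(1-\chi)(1+O(\omega)).$$

Thus $1/\Delta_+=(1+O(\omega))(1/\Delta+\Theta(1))$. Iterating over the layers proves part 1. We also have $|\log(\|v\|/\|v'\|)|\lesssim\omega\Delta$. These errors sum to $O(\omega\log L)$, which proves part 2.

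Given the earlier layers, a neuron is on for both inputs with probability $Q_l(i,j)/2$. Its two gates differ with probability $\theta_{l-1}^{ij}/\pi\lesssim1/l$. Part 3 follows from (F1) and $\Lambda\le m/L$.

For part 4, write a row of $W_l$ as $\sqrt{2/m}\,w$, and let $u^i=h_{l-1}^i/\|h_{l-1}^i\|$. Gaussian tails give $|\langle w,u^i-u^1\rangle|\lesssim\sqrt\Lambda/l$ for all rows and all $i$. A switching neuron must therefore have $|\langle w,u^1\rangle|\lesssim\sqrt\Lambda/l$. By (F1), there are $O(m\sqrt\Lambda/l)$ such rows. Now sum over $l$. ∎

**Lemma A.2 (Tangent vectors).** *Let $e\in\mathbb R^m$ be a unit vector determined by $W_1,\dots,W_l$, and fix examples $i_{l+1},\dots,i_L$. Set $e_l=e$ and $e_k=D_k^{i_k}W_ke_{k-1}$. Then $\|e_k\|=O(1)$ for all $k$, and $|W_{L+1}e_L|=O(\omega)$.*

*Proof.* For a standard Gaussian $w$, a unit vector $v$ and $h\ne0$, the symmetry $w\mapsto-w$ gives
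$$\mathbb E\big[2\langle w,v\rangle^2\,\mathbf 1\{\langle w,h\rangle>0\}\big]=1.$$
By (F1), each layer multiplies the squared norm by $1+O(\omega)$. The last claim holds because $W_{L+1}$ is independent of $e_L$. ∎

The backpropagated vectors are $\delta_{L+1}^i=1$ and $\delta_l^i=D_l^iW_{l+1}^\top\delta_{l+1}^i$. Thus
$$\phi_i=\big(\delta_l^i(h_{l-1}^i)^\top\big)_{l\le L+1}.$$
Let $G_l(i,j)=\langle\delta_l^i,\delta_l^j\rangle$.

For $s\in[L+1]$, define the *hybrid* vectors $\delta_l^{i,s}$ by the same recursion, using $D_l^i$ when $l\ge s$ and $D_l^1$ when $l<s$. Then $\delta_l^{i,s}=\delta_l^i$ for $l\ge s$, and $\delta_l^{i,L+1}=\delta_l^1$.

The two passes use the same weights, and we separate them by conditioning. Fix $i,j$. Let $\mathcal F$ be generated by all preactivations and outputs on $x_1,x_i,x_j$. Let $\Pi_l$ be the orthogonal projection onto the span of $h_l^1,h_l^i,h_l^j$. With an independent copy $W'$ of the weights, put

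$$\widetilde W_{l+1}=W_{l+1}(I-\Pi_l)+W'_{l+1}\Pi_l .$$

Given the earlier layers, $\widetilde W_{l+1}$ has the original Gaussian law and is independent of $W_{l+1}\Pi_l$. By induction, the matrices $\widetilde W_l$ are independent of each other and of $\mathcal F$. Every hybrid of $i$ or $j$ at level $l+1$ is determined by $\mathcal F$ and $\widetilde W_{l+2},\dots,\widetilde W_{L+1}$. Call this information $\mathcal G_{l+1}$.

**Lemma A.3 (One backward step).** *Let $A$ be an $\mathcal F$-measurable diagonal matrix with entries in $[-1,1]$. Let each of $p,q$ be a hybrid of $i$ or $j$ at level $l+1$, or a difference of two such hybrids. If $\|p\|,\|q\|=O(1)$, then*

$$[A;p,q]:=p^\top W_{l+1}AW_{l+1}^\top q=\tau(A)\langle p,q\rangle+Z+O(\omega^2). \tag{4}$$

*Here $Z$ is $\mathcal G_l$-measurable. Given $\mathcal G_{l+1}$, it is centered and satisfies the hypothesis of (F1) with*

$$v=C\|A\|_F^2\|p\|^2\|q\|^2/m^2,\qquad b=C\|p\|\|q\|/m. \tag{5}$$

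*In particular, $|Z|\lesssim\omega\|p\|\|q\|$.*

*Proof.* Dropping layer indices, we have

$$W^\top p=\widetilde W^\top p+\Pi(W-\widetilde W)^\top p .$$

Lemma A.2, applied to an orthonormal basis of the range of $\Pi$, gives $\|\Pi W^\top p\|=O(\omega)$. The vectors $\Pi\widetilde W^\top p$ and $\Pi A\widetilde W^\top p$ are conditionally Gaussian in at most three dimensions, with variances $O(1/m)$. They also have norm $O(\omega)$. The same bounds hold for $q$.

Expanding the form gives $[A;p,q]=p^\top\widetilde WA\widetilde W^\top q+O(\omega^2)$. The first term equals
$$\frac2m\sum_kA_{kk}\langle w_k,p\rangle\langle w_k,q\rangle$$
for standard Gaussian vectors $w_k$ that are independent of each other and of $\mathcal G_{l+1}$. Let $Z$ be this sum minus its conditional mean. Then (5) follows from (F1). ∎

**Lemma A.4 (Backward pass).** *For all $i,j,l,s$:*

1. *$\|\delta_l^{i,s}\|^2=1+O(L\omega)$.*
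2. *$G_l(i,j)=Q_l(i,j)\,G_{l+1}(i,j)+O(\omega)$.*
3. *$\|\delta_l^i-\delta_l^{i,s}\|^2\lesssim(s-l)/l$ for $l\le s$.*

*Proof.* Part 1 follows by downward induction from (4), since $\tau(D_l^i)=1+O(\omega)$. Part 2 is (4) with $A=D_l^iD_l^j$.

For part 3, let $u_l^i=\delta_l^i-\delta_l^{i,s}$. Then $u_s^i=0$, and for $l<s$,

$$u_l^i=D_l^1W_{l+1}^\top u_{l+1}^i+F_l^iW_{l+1}^\top\delta_{l+1}^i. \tag{6}$$

Expand the squared norm and apply (4). The terms containing $F_l^i$ are $O(1/l+\omega)=O(1/l)$. Hence
$$\|u_l^i\|^2\le(1+O(\omega))\|u_{l+1}^i\|^2+O(1/l).$$
Iterating proves the claim. ∎

The next lemma shows that contributions from distant layers have low rank. For a fixed integer $R\ge1$, define the *anchor* of layer $l$ by

$$a(l)=\min\{L+1,\ R(\lceil l/R\rceil+1)+1\}.$$

We have $a(l)-l\le2R$. If $a(l)\le L$, we also have $a(l)-l\ge R+1$.

**Lemma A.5 (Distant layers).** *The vectors $v^i=(\delta_l^{i,a(l)})_{l\le L+1}$ all lie within distance $O(1)$ of one subspace of dimension at most $1+CmL\log L/R^2$.*

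*Proof.* The layers with anchor $L+1$ do not depend on $i$, so they contribute one dimension. There are at most $L/R$ other anchors. Fix one, say $a$; its existence implies $R<L$. Put

$$P=D_{a-1}^1W_{a-1}\cdots D_{a-R}^1W_{a-R}.$$

The components of $v^i$ with anchor $a$ form the vector $AP^\top W_a^\top\delta_a^i$. Here $A$ stacks at most $R$ matrices $D_l^1W_{l+1}^\top\cdots D_{a-R-1}^1$ and does not depend on $i$. Lemma A.2, applied to coordinate vectors, gives $\|A\|_F^2\lesssim mR$. Equation (4) gives $\|W_a^\top\delta_a^i\|=O(1)$.

Let $k=\lceil10m\log L/R\rceil+1$. We claim that $AP^\top$ is within $O(1/L)$, in operator norm, of a matrix of rank at most $2k$. This is trivial if $k>m$, so assume $k\le m$.

Let $U$ be an $m\times k$ matrix determined by the layers below $l$. By the Cauchy–Binet formula,

$$\det(U^\top W_l^\top D_l^1W_lU)=\sum_{|J|=k}\det\big((W_lU)_J\big)^2\prod_{n\in J}(D_l^1)_{nn},$$

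where the subscript $J$ selects rows. Negating a row of $W_l$ flips its gate and preserves the squared determinant. So each term has conditional mean at most $2^{-k}\,k!\,(2/m)^k\det(U^\top U)$. The sum has conditional mean at most

$$\binom mk\frac{k!}{m^k}\det(U^\top U)\le e^{-k(k-1)/(2m)}\det(U^\top U).$$

Write $s_k(\cdot)$ for the $k$-th largest singular value. The sum of the $k\times k$ principal minors of $P^\top P$ is at least $s_k(P)^{2k}$. Iterating the last display over $R$ layers gives

$$\mathbb E\,s_k(P)^{2k}\le(em/k)^k\,e^{-Rk(k-1)/(2m)}.$$

Since $k\ge m/L\ge\Lambda$, Markov's inequality yields
$$s_k(P)^2\le e^{20\Lambda/k}(em/k)L^{-5}\lesssim L^{-4}.$$
Also $s_k(A)^2\lesssim mR/k\lesssim L^2$. By (F3), $s_{2k-1}(AP^\top)\lesssim1/L$, which proves the claim. Taking the direct sum over anchors proves the lemma. ∎

### A.3 Proof of theorem 5.1

Lemmas A.1 and A.4 give $K_{ii}\asymp L$. In particular $\lambda_{\lceil N/4\rceil}\lesssim L$.

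**The common direction.** Let $c$ be small, and consider the layers $(1-c)L\le l\le L$. By lemmas A.1(2) and A.4(3), in each such layer $\phi_i$ and $\phi_1$ differ by at most $1/4$ in norm, while $\phi_1$ has norm at least $3/4$. Let $w$ be the restriction of $\phi_1$ to these layers. Then $\langle\phi_i,w\rangle\ge\frac23\|w\|^2$, so

$$\lambda_1\ge\sum_i\langle\phi_i,w\rangle^2/\|w\|^2\gtrsim NL .$$

Thus $\lambda_1/\lambda_{\lceil N/4\rceil}\gtrsim N$, which absorbs the term $\sqrt N/2$ in theorem 3.1. We obtain

$$t\gtrsim NL/\lambda_{\lceil N/4\rceil}, \tag{7}$$

and part 1 follows.

**Removing the forward factors.** Let $\delta^i=(\delta_l^i)_l$, and let $H$ be the linear map $(v_l)_l\mapsto(v_l(h_{l-1}^1)^\top)_l$. It changes norms by at most a factor of two. By lemma A.1(2),

$$\|\phi_i-H\delta^i\|^2\lesssim\sum_{l=1}^{L+1}\big(l^{-2}+\omega^2\log^2L\big)\lesssim1. \tag{8}$$

By (F3), if every $\phi_i$ is within squared distance $X$ of one subspace of dimension at most $N/8$, then $\lambda_{\lceil N/4\rceil}\le8X$.

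**Part 2.** Take $R=\lceil C\sqrt{mL\log L/N}\,\rceil$, so that the subspace in lemma A.5 has dimension at most $N/8$. Lemma A.4(3) gives
$$\|\delta^i-v^i\|^2\lesssim\sum_lR/l\lesssim R\log L.$$
Together with (8) and $N\le mL$, this yields $\lambda_{\lceil N/4\rceil}\lesssim\sqrt{mL/N}\log^{3/2}L$. Now apply (7).

**Part 3.** We have

$$\delta_l^i=D_l^1W_{l+1}^\top\delta_{l+1}^i+F_l^iW_{l+1}^\top\delta_{l+1}^i .$$

The matrix in the first term does not depend on $i$. The second term is supported on the switching neurons. So $\delta^i$ is a fixed linear function of $S+1$ numbers: the entries of these second terms, and $\delta_{L+1}^i=1$. The vectors $\delta^i$ therefore span at most $S+1$ dimensions.

Lemma A.1(4) and the trivial bound $S\le mL$ give $S+1\le N/8$. By (8), $\lambda_{\lceil N/4\rceil}\lesssim1$, and (7) completes the proof. ∎

### A.4 Proof of theorem 5.2

**Part 1.** Let $X$ be the Gram matrix of the inputs. The kernel of the first layer is $G_1\circ X\preceq K$. By lemma A.4(2),

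$$G_1\circ X=(Q_1\circ X)\circ G_2+E,\qquad\|E\|_F^2\lesssim\omega^2N(1+N\mu^2).$$

By (F4) and (F2), the first term is at least $c\,\zeta^{-1/2}I$. The number of eigenvalues of $E$ below $-c\,\zeta^{-1/2}/2$ is $O(\zeta\|E\|_F^2)$, which is at most $\epsilon N/4$ by hypothesis. So all but $\epsilon N/4$ eigenvalues of $G_1\circ X$, and hence of $K$, are $\gtrsim\zeta^{-1/2}$. The diagonal entries of these two matrices are $O(1)$ and $O(L)$ respectively. Theorem 3.1(2) gives both claims.

**Part 2.** Let $R_0=\min\{L,\sqrt{mL/N}\}$. We must show that $\mathcal E\lesssim\Lambda^{12}L/R_0$. Since $\zeta\lesssim\Lambda$, part 1 applies and settles the case $R_0<2\Lambda^{11}$. Otherwise, set

$$R=\lceil\Lambda\sqrt{mL/N}\,\rceil,\qquad\rho=\lfloor R_0/\Lambda^8\rfloor,\qquad L'=\lfloor L/\Lambda^2\rfloor .$$

Then

$$\Lambda^3\le\rho\le\min\{R,L'\},\qquad\omega\big(1+\sqrt{\rho R/L}\big)\lesssim\Lambda^{-3}N^{-1/2}. \tag{9}$$

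We use two scales. Contributions that have travelled more than $R$ layers are discarded as a matrix of low rank. We then show that the contributions from the nearest $\rho$ layers cannot be cancelled by the rest.

**Splitting into pieces.** Let $\mathcal I$ be the set of the top $L'$ hidden layers. Cut it after every multiple of $R$ and after every multiple of $\rho$. This gives $O(L'/\rho)$ pieces of length at most $\rho$, each with a constant anchor.

Consider a piece $\{s_0,\dots,s-1\}$ with anchor $a\ge s$. For $s_0\le l\le s$, define

$$u_l^i=\delta_l^i-\delta_l^{i,a},\qquad n_l^i=\delta_l^i-\delta_l^{i,s},\qquad o_l^i=u_l^i-n_l^i .$$

We think of $n$ as the new part of $u$ and of $o$ as the old part. Lemma A.4(3) gives

$$\|u_l^i\|^2+\|o_l^i\|^2\lesssim\min\{R,L'\}/L,\qquad\|n_l^i\|^2\lesssim\rho/L. \tag{10}$$

Let $M_l(i,j)=\langle u_l^i,u_l^j\rangle-\langle o_l^i,o_l^j\rangle$. Within the piece, the boundary value is $M_s=0$.

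Let $U$ be the matrix whose $i$-th column is $(u_l^i)_{l\in\mathcal I}$, where each layer uses its own piece. The Gram matrices of the old parts are positive semidefinite, so

$$U^\top U\succeq\sum_{l\in\mathcal I}M_l. \tag{11}$$

**A recursion for $M_l$.** Within a piece, $u_l^i$ satisfies (6) and $o_l^i=D_l^1W_{l+1}^\top o_{l+1}^i$. With gates at level $l$ and vectors at level $l+1$, we get

$$\begin{aligned}M_l(i,j)={}&[D^1;n^i,u^j]+[D^1;o^i,n^j]\\&+[D^1F^j;u^i,\delta^j]+[D^1F^i;\delta^i,u^j]+[F^iF^j;\delta^i,\delta^j].\end{aligned}$$

Apply (4) to the five terms, and let $Z_l(i,j)$ be the sum of their centered parts. Entrywise,

$$M_l=\tau(D_l^1)M_{l+1}+Y_l+\widehat P_l\circ G_{l+1}+Z_l+O(\omega^2).$$

Here $\widehat P_l(i,j)=\tau(F_l^iF_l^j)$, and

$$Y_l(i,j)=\tau(D_l^1F_l^j)\langle u_{l+1}^i,\delta_{l+1}^j\rangle+\tau(D_l^1F_l^i)\langle\delta_{l+1}^i,u_{l+1}^j\rangle .$$

Given $W_1,\dots,W_{l-1}$, the mean of $\widehat P_l(i,j)$ is

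$$P_l(i,j)=Q_l(i,j)-Q_l(i,1)-Q_l(1,j)+1 .$$

Unrolling the recursion in each piece gives

$$\sum_{l\in\mathcal I}M_l=\sum_{l\in\mathcal I}w_l\,P_l\circ G_{l+1}+\sum_{l\in\mathcal I}w_lY_l+E, \tag{12}$$

where

$$w_l=\sum_{k=s_0}^{l}\ \prod_{k\le k'<l}\tau(D_{k'}^1),\qquad E=\sum_{l\in\mathcal I}w_l\big[Z_l+(\widehat P_l-P_l)\circ G_{l+1}+O(\omega^2)\big].$$

The weight $w_l$ depends only on the gates of $x_1$ below layer $l$. Each product in it is $1+O(L\omega)$, so $w_l\asymp l-s_0+1\le\rho$. Thus $\sum_lw_l$ is comparable to the sum of the squared lengths of the pieces. By Cauchy–Schwarz, $\sum_lw_l\gtrsim\rho L'$.

**The main term.** For $l\in\mathcal I$, lemma A.1(1) shows that the normalized vectors $h_{l-1}^i$ have pairwise inner products in $[0,1-c/L^2]$. By (F4), $Q_l\succeq c(L\sqrt\Lambda)^{-1}I$.

For any $z\in\mathbb R^N$, we have $z^\top P_lz=\tilde z^\top Q_l\tilde z$, where $\tilde z=z-(\sum_iz_i)e_1$. Hence
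$$P_l\succeq c(L\sqrt\Lambda)^{-1}(I-e_1e_1^\top).$$
By (F2), the first sum on the right of (12) is at least

$$c\lambda_*(I-e_1e_1^\top),\qquad\text{where }\lambda_*=\rho\Lambda^{-5/2}.$$

**The cross term.** By (10), lemma A.1(3) and (F3),
$$\|Y_l\|_*\lesssim\frac NL\sqrt{L'/L}\le\frac N{L\Lambda}.$$
The second sum on the right of (12) therefore has nuclear norm $O(N\rho/\Lambda^3)$.

**The fluctuations.** Fix $i,j$. The entry $E(i,j)$ has three parts.

First, each of the five terms in $w_lZ_l(i,j)$ is a martingale difference for the filtration $\mathcal G_l$, as $l$ decreases. We use (5) and (10). The first two terms have $v\lesssim\rho^3R/(mL^2)$. The other three contain a factor $F$ and have $v\lesssim\rho^2/(mL)$. All five have $b\lesssim\rho/m$. By (F1),

$$\Big|\sum_lw_lZ_l(i,j)\Big|\lesssim\rho\,\omega\big(1+\sqrt{\rho R/L}\big).$$

Second, $w_l(\widehat P_l-P_l)(i,j)$ is a martingale difference as $l$ increases. The diagonal entries of $F_l^iF_l^j$ are conditionally independent, bounded by one, and nonzero with probability $O(1/L)$. So (F1) applies with $v\lesssim\rho^2/(mL)$ and $b\lesssim\rho/m$, and all partial sums are $O(\rho\omega)$.

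The multiplier $G_{l+1}(i,j)$ depends on later layers, so we handle it by summation by parts. By lemma A.4, it is bounded and its increments on $\mathcal I$ are $O(1/L)$. Its total variation is therefore $O(1)$, which gives

$$\Big|\sum_lw_l(\widehat P_l-P_l)(i,j)\,G_{l+1}(i,j)\Big|\lesssim\rho\omega .$$

Third, the remainders sum to $O(\rho L\omega^2)=O(\rho\omega)$.

By (9), $|E(i,j)|\lesssim\rho\Lambda^{-3}N^{-1/2}$. Hence $\|E\|_*\le\sqrt N\|E\|_F\lesssim N\rho/\Lambda^3$.

**Conclusion.** The last two terms of (12) form a symmetric matrix of nuclear norm $O(N\lambda_*/\sqrt\Lambda)$. By (11) and (F3), all but $1+O(N/\sqrt\Lambda)$ singular values of $U$ are $\gtrsim\sqrt{\lambda_*}$.

Restrict the gradients $\phi_i$ to the layers in $\mathcal I$. By (8) and lemma A.5, the resulting matrix is $HU+A_1+A_2$, where

$$\operatorname{rank}A_1\le1+O(N/\Lambda),\qquad\|A_2\|_F^2\lesssim N .$$

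For any fixed $c'>0$, the matrix $A_2$ has $O(N/\lambda_*)$ singular values above $c'\sqrt{\lambda_*}$. Also $\lambda_*\ge\sqrt\Lambda$ by (9). So (F3) shows that all but $2+O(N/\sqrt\Lambda)$ eigenvalues of $K$ are $\gtrsim\lambda_*$.

For $C_0$ large, the number of exceptions is at most $\epsilon N/4$. Theorem 3.1(2) then gives $\mathcal E\lesssim L/\lambda_*\lesssim\Lambda^{12}L/R_0$. ∎

### A.5 Proofs of theorems 4.1 and 6.1

In both theorems $N\le m^2$. Concentration on the sphere gives $|\langle x_i,x_j\rangle|\le\mu:=C\omega\le m^{-1/3}$ for all $i\ne j$. Thus $\zeta=O(1)$, and the hypothesis of theorem 5.2(1) holds when $N\le cm^2/\Lambda^2$. Theorem 4.1 now follows from theorems 5.1 and 5.2.

We turn to theorem 6.1. Put $\Sigma_l=\nu_1+\dots+\nu_l$, and define $D_l^i$, $\theta_l^{ij}$ and $Q_l$ as before.

**Forward pass.** Consider the map
$$(p,q)\mapsto\sqrt{1-\nu_l}\,p+\sqrt{\nu_l/2}\,V_lq$$
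on arguments independent of $V_l$. By (F1), the images of $(p,q)$ and $(p',q')$ have inner product

$$(1-\nu_l)\langle p,p'\rangle+\nu_l\langle q,q'\rangle+O\big(\omega(\|p\|+\|q\|)(\|p'\|+\|q'\|)\big). \tag{13}$$

In the notation of lemma A.1, apply this to $(u,v)$ and $(u\pm u',v\pm v')$. For the outputs of the block, the three quantities in (3) are then within $O(\omega)$ of $1$, $1-\nu_l\chi$ and $0$. The same iteration gives

$$\|h_l^i\|=1+O(L\omega),\qquad\theta_l^{ij}\lesssim\frac1{1+\Sigma_l},\qquad\|h_{l-1}^i-h_{l-1}^1\|\lesssim\frac1{1+\Sigma_l}+L\omega. \tag{14}$$

The vectors $\sigma(W_lh_{l-1}^i)$ also have norm $1+O(L\omega)$. Since $\|W_l\|=O(1)$, they satisfy the last bound in (14) as well.

**Backward pass.** Let $b_l^i=\partial g(x_i)/\partial h_l$ and $\delta_l^i=D_l^iV_l^\top b_l^i$. Then

$$b_{l-1}^i=\sqrt{1-\nu_l}\,b_l^i+\sqrt{\nu_l/2}\,W_l^\top\delta_l^i .$$

The gradients with respect to $W_l$ and $V_l$ are

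$$\sqrt{\nu_l/2}\;\delta_l^i(h_{l-1}^i)^\top\qquad\text{and}\qquad\sqrt{\nu_l/2}\;b_l^i\,\sigma(W_lh_{l-1}^i)^\top. \tag{15}$$

By (13) and the symmetry used in lemma A.2, each block Jacobian multiplies the squared norm of a tangent vector by $1+O(\omega)$. It follows that $\langle e,V_l^\top b_l^i\rangle$ and $\langle e,W_l^\top\delta_l^i\rangle$ are $O(\omega)$ whenever the unit vector $e$ is determined by the weights preceding $V_l$ and $W_l$ respectively.

This is the only consequence of lemma A.2 that lemma A.3 uses. So (4) holds for both $V_l$ and $W_l$, after conditioning on the forward passes as before. Writing $B_l(i,j)=\langle b_l^i,b_l^j\rangle$, we obtain by downward induction

$$\begin{aligned}\langle\delta_l^i,\delta_l^j\rangle&=Q_l(i,j)B_l(i,j)+O(\omega),\\ \langle W_l^\top\delta_l^i,W_l^\top\delta_l^j\rangle&=2\langle\delta_l^i,\delta_l^j\rangle+O(\omega).\end{aligned} \tag{16}$$

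Both $b_l^i$ and $\delta_l^j$ are independent of $\widetilde W_l$. The cross terms therefore satisfy
$$\langle b_l^i,W_l^\top\delta_l^j\rangle=\langle b_l^i,\widetilde W_l^\top\delta_l^j\rangle+O(\omega)=O(\omega).$$
Starting from $B_L(i,j)=1+O(\omega)$, we get

$$B_l(i,j)=\prod_{k>l}\big(1-\nu_k\theta_{k-1}^{ij}/\pi\big)+O(L\omega). \tag{17}$$

In particular, $K_{ii}\lesssim L_{\rm eff}$.

**Lower bound.** Suppose $\Sigma_l\ge L_{\rm eff}/2$. By (14), each factor in (17) is at least $1/2$, and $\sum_{k>l}\nu_k\theta_{k-1}^{ij}=O(1)$. So $B_l(i,j)\gtrsim1$, and block $l$ contributes at least $c\nu_l$ to $K_{ij}$.

Any other block contributes at least $-C\nu_lL\omega$, unless $\langle h_{l-1}^i,h_{l-1}^j\rangle<0$. That can happen only when $\Sigma_l=O(1)$, and those blocks contribute $O(1)$ in absolute value altogether. Hence $K_{ij}\gtrsim L_{\rm eff}$ for all $i,j$, and $\lambda_1\gtrsim NL_{\rm eff}$.

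Now replace the forward factors in (15), and in the output layer, by those of $x_1$. The resulting vectors lie in a subspace of dimension at most $2mL+1\le N/8$. By (14) and $L^3\omega^2\le1$, the squared error for each example is at most a constant times

$$1+\sum_l\nu_l\big((1+\Sigma_l)^{-2}+L^2\omega^2\big)\lesssim1 .$$

So $\lambda_{\lceil N/4\rceil}\lesssim1$, and theorem 3.1(1) gives $\mathcal E\gtrsim L_{\rm eff}$.

**Upper bound.** Let $X$ be the Gram matrix of the inputs. By (15) and (16), the kernel of $W_1$ is $\frac{\nu_1}2(Q_1\circ X)\circ B_1+E$, where $|E_{ij}|\lesssim\omega|X_{ij}|$. Since $\nu_1\ge1/2$, the argument for theorem 5.2(1) shows that all but $\epsilon N/4$ eigenvalues of $K$ are $\gtrsim1$. Theorem 3.1(2) gives $\mathcal E\lesssim L_{\rm eff}$. ∎

## B Technical lemmas

**(F1) Bernstein's inequality.** Let $X_k$ be martingale differences with $\mathbb E[e^{sX_k}\mid\text{past}]\le e^{s^2v_k}$ for $|s|\le1/b$, where $v_k$ and $b$ are deterministic. By the Chernoff bound, each partial sum is

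$$O\Big(\sqrt{\Lambda\textstyle\sum_kv_k}+b\Lambda\Big)$$

with probability at least $1-(Nm)^{-20}$.

A centered variable of sub-exponential norm $M$ satisfies the hypothesis with $v=CM^2$ and $b=CM$. A centered variable bounded by $M$ satisfies it with $v=\mathbb EX^2$ and $b=M$ (Vershynin, 2018, chapter 2). In particular, an average of $m$ independent variables of sub-exponential norm $O(1)$ is within $O(\omega)$ of its mean.

Sometimes our bounds on $v_k$ and $b$ hold only on an event determined by the past. We then multiply $X_k$ by the indicator of that event, which changes nothing on the event where we work.

**(F2) Schur's product theorem.** Entrywise products of positive semidefinite matrices are positive semidefinite. Hence $A\succeq D$ and $G\succeq0$ imply $A\circ G\succeq D\circ G$. We use this with $D$ diagonal.

**(F3) Singular values.**

- Weyl's inequalities give $s_{j+k-1}(A+B)\le s_j(A)+s_k(B)$ and $s_{j+k-1}(AB)\le s_j(A)s_k(B)$. The additive inequality also holds for the eigenvalues of symmetric matrices.
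- At most $\min\{\|A\|_F^2/x^2,\ \|A\|_*/x\}$ singular values of $A$ exceed $x$.
- $\|A^\top B\|_*\le\|A\|_F\|B\|_F$.
- If a set of vectors has total squared distance $X$ from a $k$-dimensional subspace, then the eigenvalues of its Gram matrix after the $k$-th sum to at most $X$.

**(F4) The gate kernel.** *Let $X$ be the Gram matrix of $N$ unit vectors with $|X_{ij}|\le\mu<1$ for $i\ne j$. Let $Q_{ij}=1-\arccos(X_{ij})/\pi$ and $\zeta=\lceil\log(2N)/\log(1/\mu)\rceil$. Then $Q\succeq c\,\zeta^{-1/2}I$ and $Q\circ X\succeq c\,\zeta^{-1/2}I$.*

*Proof.* We have $Q_{ij}=\frac12+\frac1\pi\arcsin X_{ij}$. So $Q=\sum_kq_kX^{\circ k}$, where $q_k\ge0$ for all $k$ and $q_k\asymp k^{-3/2}$ for odd $k$. Every $X^{\circ k}$ is positive semidefinite by (F2). For $k\ge\zeta$, Gershgorin's theorem gives $X^{\circ k}\succeq I/2$. Finally, $\sum_{k\ge\zeta}q_k\gtrsim\zeta^{-1/2}$. ∎
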